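# A Characterization of Selectively Predictable Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

In selective prediction, a forecaster watches an arbitrary sequence of length $n$, picks a future window, and predicts a given statistic of that window. Drucker showed that the mean can be predicted with vanishing error, and Qiao and Valiant gave sufficient conditions for other statistics. We determine exactly which statistics are predictable, among all those that can be estimated from a bounded random sample of the window. The only obstruction is an arbitrarily deep nesting of Simpson's paradox. If the largest depth of such a nesting is $d$, the optimal failure probability is $\min\{1,d/\log n\}$, up to a constant factor in the accuracy and factors polynomial in the sample size and the inverse accuracy. It follows that Drucker's algorithm succeeds whenever any algorithm does. It also follows that the condition of Qiao and Valiant has a converse: a statistic in this class is predictable if and only if it is a uniform limit of differences of bounded concatenation-concave functions. As an example, Kendall's rank correlation of two real variables cannot be predicted at any horizon. If one variable is binary, as in the area under the ROC curve, it can be predicted with squared error $O((\log\log n)^4/\log n)$.

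## 1 Introduction

A hospital records two measurements for each arriving patient. An analyst must forecast a summary of an upcoming batch of patients, and may decide when the batch starts and how large it is. Nothing is assumed about who arrives or in what order. If the summary is the average of a bounded measurement, the analyst can succeed [Dru13]. What if it is the rank correlation between the two measurements? We show that no strategy then has vanishing error, however long the analyst may wait. If one measurement is a yes-or-no outcome, however, the rank correlation is almost as easy to forecast as an average.

On independent samples, all three tasks are easy. Our goal is to understand when the freedom to choose a window can replace the assumption of independence.

We work in the model of Qiao and Valiant [QV19]. Let $\mathcal X^+$ be the set of nonempty finite sequences, or *words*, over a set $\mathcal X$. A *statistic* is a function $f:\mathcal X^+\to[0,1]$. An adversary fixes $x\in\mathcal X^n$, and its entries are revealed one by one. At a time $t$ of its choice, a randomized algorithm names a length $m\le n-t$ and a forecast of $f(x_{t+1},\dots,x_{t+m})$. All three choices may depend on the entries seen so far.

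Many statistics, including variances and rank correlations, are constant on windows of length one. To exclude such vacuous forecasts, we require $m\ge w$ for a given $w$. Let $\mathrm{Fail}(f,\epsilon,n,w)$ be the minimax probability that the forecast errs by at least $\epsilon$. We call $f$ *predictable* if this probability tends to $0$ as $n\to\infty$, for all $\epsilon>0$ and $w$. Equivalently, the minimax expected squared loss tends to $0$ for every $w$. Throughout, $\log$ has base two and $\mu_x$ is the empirical distribution of $x$.

### 1.1 Overview of Results

**Estimable statistics.** We study the statistics that could be approximated by sampling, if the window were available.

**Definition 1.1.** An *$s$-sketch* of a word $x$ is obtained by drawing $s$ independent uniform positions and sorting them. For each position, it reports the block of $s$ consecutive entries that starts there, truncated at the end of $x$. A statistic $f$ is *estimable* if, for every $\eta>0$, there are an integer $s\ge1$ and a $[0,1]$-valued function $h$ such that
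$$\mathbb E\,|h(\text{$s$-sketch of }x)-f(x)|\le\eta\qquad\text{whenever }|x|\ge s.$$
We write $s_f(\eta)$ for the least such $s$.

After rescaling to $[0,1]$, examples include all bounded U-statistics, with or without dependence on the order of the data, and autocovariances of bounded data at a fixed lag. So do functions of an empirical distribution on $[0,1]$ that are Lipschitz in earth mover's distance. Another example is the *learnability* $\inf_{\ell\in\mathcal L}\frac1{|x|}\sum_i\ell(x_i)$ of a class $\mathcal L$ of losses $\ell:\mathcal X\to[0,1]$, when $\mathcal L$ is a VC class.

**Characterizing predictability.** In Simpson's paradox, a statistic is high on a population but low on every part of some partition. The paradox can be iterated, since each part may split further into parts on which the statistic is high again.

**Definition 1.2.** A *Simpson tree* of depth $d$ and margin $\epsilon$ consists of a word $x$, a threshold $a$, and partitions $\mathcal P_0,\dots,\mathcal P_d$ of $x$ into contiguous *pieces*. Here $\mathcal P_0=\{x\}$, and each partition, or *level*, refines the previous one. The levels alternate between *low*, where every piece has $f\le a$, and *high*, where every piece has $f\ge a+\epsilon$. Either type may come first. The *Simpson dimension* $\mathrm{Sim}_\epsilon(f)$ is the supremum of the depths of such trees.

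**Definition 1.3** ([QV19]). A function $G:\mathcal X^+\to\mathbb R$ is *concatenation-concave* if $|xy|\,G(xy)\ge|x|\,G(x)+|y|\,G(y)$ for all words $x,y$.

Drucker's algorithm, stated below as Algorithm 1, picks a random window at a random scale and repeats the value of the statistic on the preceding window. Our main result is the following.

**Theorem 1.4.** *For an estimable statistic $f$, the following are equivalent.*

- *(a) $f$ is predictable.*
- *(b) For every $w$, the worst-case expected squared loss of Algorithm 1 tends to $0$.*
- *(c) $\mathrm{Sim}_\epsilon(f)<\infty$ for every $\epsilon>0$.*
- *(d) $f$ is a uniform limit of differences of bounded concatenation-concave functions.*

Thus choosing the window adaptively, or using the distant past, never makes an additional estimable statistic predictable. By (b), finitely many estimable statistics that are separately predictable can be predicted on a common window.

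**Optimal rates.** The Simpson dimension also determines the length of the horizon that is needed.

**Theorem 1.5.** *Let $f$ be estimable and $0<\epsilon<1$. Put $d=\mathrm{Sim}_\epsilon(f)$ and $B=\lceil220\,s_f(\epsilon/20)^2/\epsilon\rceil$. If $n\ge2w$, then Algorithm 1 shows that*
$$\mathrm{Fail}(f,7\epsilon,n,w)\le B^3\,\frac{d+1}{\log(n/w)}.$$
*If $d\ge8\log B$ and $n\ge w\ge B^4$, then*
$$\mathrm{Fail}(f,\epsilon/4,n,w)\ge B^{-9}\min\Big\{1,\frac d{\log n}\Big\}.$$

The lower bound is the main difficulty. For the mean, it suffices to hide some variance in part of each window. A Simpson tree, in contrast, tells us the value of $f$ only on its pieces, and $f$ might be constant on everything that does not resemble a piece. We therefore construct a process in which every long window, given any past, has some chance of imitating a high piece and some chance of imitating a low piece.

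**Statistics that are not estimable.** Some hypothesis is needed in Theorem 1.4. The statistic $(1+\sin\ln|x|)/2$ can be predicted exactly, yet repeated splitting into suitably many equal pieces gives it arbitrarily deep Simpson trees of margin $1/2$. For statistics of the empirical distribution, we can replace estimability with continuity if we ask slightly more of the forecaster.

Call $f$ *$(\epsilon,\delta)$-stable* if $|f(x)-f(y)|\le\epsilon$ whenever $y$ is a subsequence of $x$, not necessarily contiguous, with $|y|\ge(1-\delta)|x|$. Call $f$ *stable* if every $\epsilon>0$ admits such a $\delta\in(0,1)$. The learnability of every class is stable.

Say that $f$ is *predictable from any menu* if every $\epsilon>0$ admits a $k$ with the following property. For each set $\mathcal M$ of $k$ powers of two, there is a horizon at which some algorithm with window lengths in $\mathcal M$ has worst-case expected squared loss at most $\epsilon$.

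**Theorem 1.6.** *Suppose that $f$ is stable and $f(x)$ depends only on $\mu_x$. The following are equivalent.*

- *(a) $f$ is predictable from any menu.*
- *(b) $\mathrm{Sim}_\epsilon(f)<\infty$ for every $\epsilon>0$.*
- *(c) $f$ is a uniform limit of functions $c(\Lambda_1-\Lambda_2)$, where $c>0$ and $\Lambda_1,\Lambda_2$ are learnability functions.*

For these statistics, we leave open the characterization when window lengths are unrestricted.

**Rank correlation.** For a word with entries $(y_i,z_i)$, $i\in[m]$, Kendall's correlation is
$$\kappa=\frac1{m^2}\sum_{i,i'}\operatorname{sgn}(y_i-y_{i'})\operatorname{sgn}(z_i-z_{i'}).$$
If the $y_i$ are binary labels with mean $\bar y$, then $\kappa=2\bar y(1-\bar y)(2\,\mathrm{AUC}-1)$, where AUC is the area under the ROC curve of the scores $z_i$.

**Theorem 1.7.** *Let $f=(1+\kappa)/2$. There is an absolute constant $C$ such that the following hold for $C\le w\le\sqrt n$.*

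1. *If $\mathcal X=[N]^2$ and $N\ge C$, then $\mathrm{Fail}(f,1/8,n,w)=\Theta(\min\{1,\log N/\log n\})$. In particular, $f$ is not predictable on $\mathbb R^2$.*
2. *If $\mathcal X=\{0,1\}\times\mathbb R$, then Algorithm 1 has expected squared loss $O((\log\log n)^4/\log n)$.*

### 1.2 Related Work

Drucker [Dru13] proved an $O(1/\log n)$ bound on the squared loss for the mean, and a related repetition lemma appears in [FKT17]. The closest work to ours is that of Qiao and Valiant [QV19]. They proved the matching lower bound for the mean by randomizing all scales at once, an idea that we also follow. They further showed that Drucker's algorithm handles functions that are Lipschitz in earth mover's distance, as well as bounded concatenation-concave functions. The implication from (d) to (b) in Theorem 1.4 is essentially theirs.

Later work treats model selection and Bregman losses [QV21], means under other sampling schemes [CVV20], and restricted prediction times [LQ25]. To our knowledge, no earlier work gives a necessary condition for a general statistic to be predictable. Theorem 1.7(2) may be compared with the result of [QV21] that a class of VC dimension one can fail to be selectively learnable.

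Uniform approximation by differences of convex functions has been studied in Banach space theory [Cep98, Raj08, GR21]. In particular, Raja [Raj08] characterized it by finite dentability, and the equivalence of (c) and (d) is an analogue of his theorem for words. Our proof of that equivalence adapts the alternating chains of sets behind the separation rank of Baire class one functions [KL90], with concatenation in place of topological closure. Our main contribution is to show that these structural conditions are necessary for prediction.

Estimability is a version of parameter testing; see [HKP20] for testing on words. Repeated Simpson reversals are discussed by Pearl [Pea14]. It is also known that a U-statistic with a bounded kernel can oscillate forever along a stationary ergodic process [DGV23]. Such oscillation does not itself prevent selective prediction, since the forecaster may avoid the bad scales or anticipate the oscillation.

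## 2 Predicting Statistics of Finite Dimension

We first record that estimable statistics are stable.

**Lemma 2.1.** *With $\epsilon$ and $B$ as in Theorem 1.5, $f$ is $(\epsilon/2,1/B)$-stable.*

*Proof.* Let $s=s_f(\epsilon/20)$, and let $y\ne x$ arise from $x$ by deleting at most $|x|/B$ entries. Then $|x|\ge B$ and $|y|\ge B-1\ge s$. Couple the sketches by using the same position in $y$ as in $x$, redrawing it uniformly in $y$ if it was deleted. Each sampled block of $x$ contains a deleted entry with probability at most $s/B$. If none does, the sketches coincide. Hence $|f(x)-f(y)|\le\epsilon/10+s^2/B\le\epsilon/2$. ∎

### 2.1 Differences of Concatenation-Concave Functions

Let $k=\lfloor\log(n/w)\rfloor$. For $0\le j\le k$, divide the first $w2^k$ positions into $2^j$ consecutive *blocks of depth $j$* of equal length.

> **Algorithm 1** ([Dru13, QV19]).
> 1. Draw $j$ uniformly from $\{0,\dots,k-1\}$, and draw a uniform block of depth $j$.
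> 2. Observe the sequence up to the middle of the block.
> 3. Predict that the statistic has the same value on the second half of the block as on the first.

Fix the input, and let $I$ be uniform in $[w2^k]$. Let $\mathbb E_j$ denote conditional expectation given the depth-$j$ block containing $I$. For a function $g$ on words, let $g_j$ be its value on that block. Let $\mathrm{loss}_j(g)$ be the expected squared loss of Algorithm 1 for $g$, given that it draws depth $j$. Since $(p-q)^2\le2(p-r)^2+2(q-r)^2$, we have
$$\mathrm{loss}_j(g)\le4\,\mathbb E(g_{j+1}-g_j)^2.\tag{1}$$
The next lemma is a variant of the analysis in [QV19]. We need its linear dependence on $K$.

**Lemma 2.2.** *Let $G,H:\mathcal X^+\to[0,K]$ be concatenation-concave, and suppose that $g=G-H$ takes values in $[0,1]$. Then $\sum_{j<k}\mathrm{loss}_j(g)\le4+8K$.*

*Proof.* Both $G_j-\mathbb E_jG_{j+1}$ and $H_j-\mathbb E_jH_{j+1}$ are nonnegative. As $0\le g_j\le1$,
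$$\begin{aligned}\mathbb E(g_{j+1}-g_j)^2&=\mathbb Eg_{j+1}^2-\mathbb Eg_j^2+2\,\mathbb E\big[g_j(g_j-\mathbb E_jg_{j+1})\big]\\&\le\mathbb Eg_{j+1}^2-\mathbb Eg_j^2+2(\mathbb EG_j-\mathbb EG_{j+1}).\end{aligned}$$
The sum over $j$ telescopes to at most $1+2K$. Now apply (1). ∎

### 2.2 From Simpson Dimension to Concavity

**Lemma 2.3.** *Let $f$ be $(\epsilon,\delta)$-stable with $d=\mathrm{Sim}_\epsilon(f)<\infty$. There are concatenation-concave functions $G,H:\mathcal X^+\to[0,(d+2)/\delta]$ such that $g=G-H$ takes values in $[0,1]$ and $|f-g|\le3\epsilon$.*

*Conversely, if $|f-(G-H)|\le\epsilon/4$ for concatenation-concave $G,H$ with values in an interval of length $K$, then $\mathrm{Sim}_\epsilon(f)\le4K/\epsilon$.*

**Remark 2.4.** Lemmas 2.1 and 2.3 prove that (c) and (d) of Theorem 1.4 are equivalent. They also give the upper bound of Theorem 1.5. Take $\delta=1/B$. If Algorithm 1 errs by at least $7\epsilon$ for $f$, then it errs by at least $\epsilon$ for $g$. By Lemma 2.2 and Markov's inequality, this has probability at most
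$$\frac{4+8B(d+2)}{\epsilon^2k}\le\frac{B^3(d+1)}{\log(n/w)}.$$
Since $\epsilon$ is arbitrary, (c) implies (b), which clearly implies (a).

*Proof of Lemma 2.3.* Fix a threshold $a$. Let $S_i=\{f\le a\}$ for odd $i$ and $S_i=\{f\ge a+\epsilon\}$ for even $i$. Put $C_0=\mathcal X^+$, and let $C_i$ consist of all concatenations of one or more words from $C_{i-1}\cap S_i$. Each $C_i$ is closed under concatenation, so $C_0\supseteq C_1\supseteq\cdots$. By induction, every word in $C_i\cap S_{i+1}$ is the root of a Simpson tree of depth $i$ with threshold $a$. Thus $C_{d+2}$ is empty.

Let $\rho_i(x)$ be the length of the longest subsequence of $x$ that belongs to $C_i$, divided by $|x|$. If there is none, let $\rho_i(x)=0$. Because $C_i$ is closed under concatenation, $\rho_i$ is concatenation-concave, and hence so is $\min\{\rho_i,1-\delta\}$. Define
$$\phi_i=\frac{\rho_i-\min\{\rho_i,1-\delta\}}\delta,\qquad\chi_a=\sum_{i\ge0}(-1)^i\phi_i.$$
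We have $1=\phi_0\ge\phi_1\ge\dots\ge\phi_{d+2}=0$. So $0\le\chi_a\le1$, and $\chi_a$ is a difference of two concatenation-concave functions with values in $[0,(d+2)/\delta]$.

Suppose that $f(x)\le a-\epsilon$ and $i$ is odd. We claim that $\phi_i(x)=\phi_{i-1}(x)$. This is clear if $\phi_{i-1}(x)=0$. Otherwise, a longest subsequence $y\in C_{i-1}$ of $x$ has length greater than $(1-\delta)|x|$. Stability gives $f(y)\le a$, so $y\in C_i$, which proves the claim. The terms of $\chi_a(x)$ therefore cancel in pairs, and $\chi_a(x)=0$. If instead $f(x)\ge a+2\epsilon$, the same argument applies to every even $i\ge2$, and $\chi_a(x)=\phi_0(x)=1$.

Now set $g=\epsilon\sum_{r=1}^{\lfloor1/\epsilon\rfloor}\chi_{r\epsilon}$. At a word $x$, at least $f(x)/\epsilon-3$ summands equal one, and at most $f(x)/\epsilon+1$ are nonzero. So $g$ has the required properties.

For the converse, take a Simpson tree of depth $d$ and margin $\epsilon$. Let $\bar G_j$ and $\bar H_j$ be the averages of $G$ and $H$ over level $j$, with pieces weighted by length. Both sequences are nonincreasing, and their difference changes by at least $\epsilon/2$ at each step. Their sum therefore falls by at least $\epsilon/2$ at each step, so $d\epsilon/2\le2K$. ∎

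**Remark 2.5.** The dimension can be easy to bound even when no decomposition is apparent. If $f(xy)\ge\min\{f(x),f(y)\}$ for all words $x,y$, then a low piece cannot split into high pieces, so $\mathrm{Sim}_\epsilon(f)\le1$. By Lemmas 2.2 and 2.3, every stable statistic with this property is predictable.

## 3 A Matching Lower Bound

We now turn a Simpson tree into a hard random sequence. At random times, the adversary starts to replay a piece of the tree, stretched or compressed to a random duration. Shorter replays keep interrupting longer ones. However, each shorter replay is drawn from the part of the tree that the longer one is currently showing, so a sketch can hardly detect the interruptions.

The number of nested interruptions is not bounded in terms of $B$, so we cannot afford a small bias at each of them. We avoid this bias by starting every replay at a random cyclic phase, which makes the resampling exactly uniform.

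### 3.1 The Construction

Let $s=s_f(\epsilon/20)$, let $h$ be the corresponding estimator, and let $B\ge220$ be as in Theorem 1.5. Put $\lambda=1+1/B$. We will use
$$\lambda^B\ge2,\qquad\sum_{r\ge1}\lambda^{-r}=B.$$

Fix a Simpson tree with root $x$, threshold $a$, margin $\epsilon$ and depth $d\ge8\log B$. If the dimension is infinite, take any finite $d\ge\max\{8\log B,\log n\}$. By Lemma 2.1, every piece below the root is shorter than the piece above it by a factor of at least $\lambda$. In particular, every piece at a level $j<d$ splits into at least two pieces, so pieces at level $j$ have length at least $2^{d-j}$. We use only levels $0,\dots,2\Gamma$, where $\Gamma=\lceil d/4\rceil$. Their pieces have length at least $B^3$.

Identify the $r$-th entry of $x$ with the real interval $[r-1,r)$, so that pieces become intervals. Divide each piece into $B$ equal half-open *segments*, numbered $0,\dots,B-1$ from left to right.

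**Scales.** In this section, set
$$k=\lceil B\log n\rceil,\qquad T=\lceil k/\Gamma\rceil,\qquad q=\frac1{B^4T}.$$
Each *scale* $i\in[k]$ has a *duration*, a *group* and a *level*, given respectively by
$$L_i=\lambda^{k-i},\qquad\gamma(i)=\lceil i/T\rceil,\qquad j(i)=2\gamma(i)-(i\bmod2).$$
Scales in higher groups have shorter durations and deeper levels. Consecutive scales have levels of opposite parity.

**Replays.** Divide time into *slots* $1,2,\dots$ of $B$ positions each. Independently at each slot, at most one *replay* starts, and it has scale $i$ with probability $q/L_i$. These probabilities sum to at most $q(B+1)\le1$. A replay of scale $i$ that starts at slot $\tau$ *covers* the slots $\sigma$ with $0\le\sigma-\tau<L_i$.

Every replay has a piece, and at each slot that it covers it has a *pointer*, which is a point of that piece. There is also a background replay of group $0$. It starts at slot $0$, covers all slots, and has piece $x$. Its pointers are independent uniform points of $x$. A replay of scale $i$ starting at $\tau\ge1$ is defined as follows.

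1. Its *parent* is the most recently started replay that covers $\tau$ and has group less than $\gamma(i)$.
2. Its piece is the piece at level $j(i)$ that contains the parent's pointer at slot $\tau$.
3. It draws a uniform *phase* $\theta\in\{0,\dots,B-1\}$.
4. At a covered slot $\sigma$, its *stage* is $z=\lfloor B(\sigma-\tau)/L_i\rfloor$. Its pointer is a uniform point in segment $(z+\theta)\bmod B$ of its piece, drawn with fresh randomness.

**The sequence.** The *owner* of a slot is the most recently started replay that covers it. We fill the slot with $B$ consecutive entries of $x$, read cyclically from the entry that contains the owner's pointer. Let $X_1,\dots,X_n$ be the first $n$ entries produced.

### 3.2 Every Window Is Uncertain

**Lemma 3.1.** *Let $t\ge0$ and $B^4\le m\le n-t$, and put $W=(X_{t+1},\dots,X_{t+m})$. Conditioned on any realization of $X_1,\dots,X_t$, each of the events*
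$$f(W)\ge a+3\epsilon/4\qquad\text{and}\qquad f(W)\le a+\epsilon/4$$
*has probability at least $1/(B^7T)$.*

**Remark 3.2.** The lemma completes the proofs of Theorems 1.4 and 1.5. Fix the random bits of an algorithm. Whether it predicts at time $t$ is then determined by $X_1,\dots,X_t$, as are its window and forecast. Whatever the forecast is, one of the two events makes the error at least $\epsilon/4$. So the algorithm fails with probability at least
$$\frac1{B^7T}\ge\frac1{2B^7}\min\Big\{1,\frac d{8B\log n}\Big\}\ge B^{-9}\min\Big\{1,\frac d{\log n}\Big\}.$$
By averaging, every randomized algorithm fails this often on some fixed sequence. If $\mathrm{Sim}_\epsilon(f)=\infty$, the bound is $B^{-9}$ for all $n\ge B^4$. Hence (a) implies (c).

*Proof of Lemma 3.1.* Two consecutive scales $i\in[k]$ satisfy
$$\lambda^2BL_i\le m<\lambda^4BL_i.\tag{2}$$
One has a high level and the other a low level. We take the high one and bound the first event; the second is symmetric. Write $L=L_i$, and note that $L\ge B^2$.

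**Step 1: a new replay fills the window.** Let $\tau_0=\lceil t/B\rceil$. Let $E$ be the event that a replay of scale $i$ and phase $0$ starts in one of the slots $\tau_0+1,\dots,\tau_0+\lfloor L/B\rfloor$. This event is independent of $X_1,\dots,X_t$, and
$$\Pr[E]=1-\Big(1-\frac q{BL}\Big)^{\lfloor L/B\rfloor}\ge\frac q{4B^2}.\tag{3}$$

On $E$, let $Q$ be the first such replay and $\tau$ its start. Condition on $E$, on $\tau$, and on all randomness belonging to slots and replays that started before $\tau$. This fixes $X_1,\dots,X_t$ and the piece $v$ of $Q$. It does not affect the fresh randomness in the pointers of $Q$, or the random choices for later replays. All probabilities through Step 4 are under this conditioning.

The positions covered by $Q$ come after $t$, and the last is at most $t+B+\lambda BL\le t+\lambda^2BL$. By (2), they all lie in the window. We will show that
$$d_{\mathrm{TV}}(\text{$s$-sketch of }W,\ \text{$s$-sketch of }v)\le11s^2/B,\tag{4}$$
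where the first law includes the randomness of $W$.

We compare both laws with an *ideal sketch*. It chooses a uniform set of $s$ distinct segments of $v$ and an independent uniform point in each. It then reports, in order, the $s$ entries of $x$ read cyclically from each point. Independent uniform points of $v$ share a segment with probability at most $s^2/(2B)$. Some block in the sketch of $v$ is truncated with probability at most $s^2/B^3$. So the sketch of $v$ is within distance $s^2/B$ of the ideal sketch.

**Step 2: most slots descend from $Q$ through very short replays.** Let $D=\lceil3B\log B\rceil$, so that $\lambda^D\ge B^3$. Call a scale or a replay *deep* if its group exceeds $\gamma(i)+D$. A deep scale exceeds $i+D$, and its level is at least $j(i)+D$. This has two consequences.

- The durations of all deep scales sum to at most $BL\lambda^{-D}\le L/B^2$.
- A piece inside $v$ at the level of a deep scale has length at most $|v|/B^3$.

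Call a slot $\sigma$ covered by $Q$ *spoiled* if a replay of some non-deep scale $i'$ starts at a slot $\tau'$ with
$$\tau<\tau'\le\sigma<\tau'+(B+1)L_{i'}.$$
For $i'\le i$ there are at most $L$ choices of $\tau'$. There are at most $T(D+1)$ non-deep scales $i'>i$, each with at most $(B+2)L_{i'}$ choices. Thus, for each fixed $\sigma$,
$$\Pr[\sigma\text{ is spoiled}]\le q(B+1)+qT(D+1)(B+2)\le1/B.\tag{5}$$

Suppose that $\sigma$ is not spoiled. Starting from its owner, pass to parents until reaching a non-deep replay $R_0$. This gives a chain $R_0,R_1,\dots,R_r$ in which $R_r$ is the owner and $R_1,\dots,R_r$ are deep. No member started before $Q$. Indeed, $Q$ covers $\sigma$, and it is a candidate parent for every deep replay starting in $(\tau,\sigma]$.

Scales increase along the chain, each member covers the start of the next, and the last covers $\sigma$. So $\sigma$ exceeds the start of $R_0$ by less than $B+1$ times the duration of $R_0$. Since $\sigma$ is not spoiled, $R_0=Q$.

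Define the *anchor* $\alpha$ of $\sigma$ to be the start of $R_1$, or $\sigma$ itself if $r=0$. Summing the deep durations gives
$$0\le\sigma-\alpha\le L/B^2.\tag{6}$$

**Step 3: the sampled positions are well placed.** For $0\le z<B$, call a position *good for stage $z$* if it is among the first $B-s$ positions of a slot $\sigma$ with
$$zL/B+L/B^2\le\sigma-\tau<(z+1)L/B.$$
The block sampled at such a position stays inside its slot. If the slot is not spoiled, then by (6) the replay $Q$ is in stage $z$ at the anchor.

Each stage has at least $(L/B-L/B^2-1)(B-s)\ge L(1-3s/B)$ good positions. Discard good positions until every stage has as many as the stage with the fewest. By (2), the remaining good positions form a fraction at least $\lambda^{-4}(1-3s/B)\ge1-7s/B$ of the window.

Hence, except with probability at most $7s^2/B+s^2/(2B)$, the $s$ positions sampled from $W$ are good for distinct stages. Given this event, the set of stages is uniformly distributed.

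**Step 4: the sampled pointers are independent and almost uniform.** Fix sampled positions that are good for stages $z_1<\dots<z_s$. Reveal the starts and scales of all replays after $Q$, but not their phases or pointers. This determines all owners and parents. By (5), except with probability at most $s/B$, none of the sampled slots is spoiled. Assume that this holds.

The $s$ anchors lie in different stages, so they are distinct. Two chains that shared a replay other than $Q$ would share all its ancestors, and hence their anchor. The chains therefore share only $Q$, and they use its pointers at different slots. It follows that the owners' pointers at the sampled slots are independent.

Consider the chain for stage $z_c$. Because $Q$ has phase $0$, its pointer $u$ at the anchor is uniform on segment $z_c$ of $v$. If $r=0$, this is the owner's pointer.

Otherwise, let $P$ be the piece of $R_1$, which contains $u$. The phase of $R_1$ is uniform. So, given $u$, its pointer at any fixed slot that it covers is uniform on $P$. Each later member of the chain takes the current point and resamples it uniformly within the cell of a fixed partition of $P$ that contains it. This operation preserves the uniform law on $P$ exactly. Thus, given $u$, the owner's pointer is uniform on $P$, however long the chain is.

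Resampling $u$ within $P$ changes its law only on pieces that cross an endpoint of the segment. There are at most two of these, each of length at most $|v|/B^3$, while the segment has length $|v|/B$. So the owner's pointer is within total variation distance $2/B^2$ of uniform on the segment.

The sampled block is read from this pointer shifted by a fixed integer less than $B$. The segment has length at least $B^2$, so the shift adds at most $1/B$ to the distance. Altogether, the distance between the sketch of $W$ and the ideal sketch is at most
$$\frac{7s^2}B+\frac{s^2}{2B}+\frac sB+s\Big(\frac2{B^2}+\frac1B\Big)\le\frac{10s^2}B.$$
This proves (4).

**Step 5: from sketches to values.** We have $11s^2/B\le\epsilon/20$, and both $W$ and $v$ have length at least $s$. Applying $h$ to the two sketches gives, under the conditioning of Step 1,
$$\mathbb Ef(W)\ge f(v)-3\epsilon/20\ge a+17\epsilon/20.$$
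The variable $f(W)-a-3\epsilon/4$ is at most $1$ and has mean at least $\epsilon/10$. It is therefore nonnegative with probability at least $\epsilon/10$. Combining this with (3),
$$\Pr[f(W)\ge a+3\epsilon/4\mid X_1,\dots,X_t]\ge\frac\epsilon{40B^6T}\ge\frac1{B^7T}.\qquad∎$$

## 4 Predicting Rank Correlation

In this section, $f=(1+\kappa)/2$. The value of $f$ on $s$ random entries estimates its value on the whole word with expected error $O(1/\sqrt s)$. So, for fixed $\epsilon$, the parameter $B$ is bounded by a constant that does not depend on $\mathcal X$.

### 4.1 Two Ordinal Variables

**Lemma 4.1.** *On $\mathcal X=[N]^2$, we have $\mathrm{Sim}_{1/2}(f)\ge\lfloor\log_4N\rfloor-1$ and $\mathrm{Sim}_\epsilon(f)\le4\epsilon^{-2}\ln N$.*

Theorem 1.7(1) follows by applying the lower bound of Theorem 1.5 with $\epsilon=1/2$ and the upper bound with $\epsilon=1/56$.

*Proof.* Let $r=\lfloor\log_4N\rfloor$, and list the strings $u\in\{0,1,2,3\}^r$ in lexicographic order. Let $y_u-1$ have base-four digits $u$. Let $z_u-1$ have the same digits, except that $u_j$ is replaced by $3-u_j$ for even $j$. For $0\le j<r$, the pieces at level $j$ are the sets of strings with a common prefix of length $j$.

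Two independent entries of such a piece differ in digit $j+1$ with probability $3/4$. In that case they contribute $(-1)^j$ to $\kappa$. Hence $(-1)^j\kappa\ge1/2$ on the piece, which gives a Simpson tree of margin $1/2$ for $f$.

For the upper bound, note that $|f(x)-f(x')|\le2\,d_{\mathrm{TV}}(\mu_x,\mu_{x'})$. In a tree of margin $\epsilon$, Pinsker's inequality shows that the empirical distribution of each piece has relative entropy at least $\epsilon^2/2$ with respect to that of the piece above it. The length-weighted average entropy of the pieces therefore falls by at least $\epsilon^2/2$ per level. At the root it is at most $2\ln N$. ∎

In this tree, $y_u$ is the position of the entry. So the rank correlation between time and a real variable, known as the Mann–Kendall trend statistic, is also unpredictable.

### 4.2 Binary Labels and Real Scores

With binary labels, $f$ is still discontinuous in earth mover's distance, and neither $f$ nor $1-f$ is concatenation-concave. (Words of length one have $\kappa=0$, while words of length two can have $\kappa=\pm1/2$.) The next lemma proves Theorem 1.7(2). Its proof combines an energy increment with the classical Rademacher–Menshov chaining argument.

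**Lemma 4.2.** *On $\mathcal X=\{0,1\}\times\mathbb R$, and for $k\ge2$, we have $\sum_{j<k}\mathrm{loss}_j(f)=O(\log^4k)$.*

*Proof.* We use the notation of Section 2.1, and write $(Y,Z)=(y_I,z_I)$. Let $\psi_j$ be the average of $\operatorname{sgn}(Z-z_{i'})$ over the positions $i'$ in the depth-$j$ block containing $I$. For a function $V$ of $I$, put $A_j(V)=\mathbb E_j[V\psi_j]$. Since $\operatorname{sgn}(y-y')=y-y'$ for binary labels, $f_j=\frac12+A_j(Y)$.

**Coarsening the labels.** For each block, choose at most $k$ quantiles of its scores, so that every open interval avoiding them contains at most a $1/k$ fraction of those scores. The points chosen for a block and for the blocks containing it divide $\mathbb R$ into $O(k^2)$ *cells*: the points themselves and the open intervals that remain.

Let $\mathcal G_j$ be generated by the depth-$j$ block containing $I$ and the cell of that block containing $Z$. These $\sigma$-algebras increase with $j$, so $Y_j=\mathbb E[Y\mid\mathcal G_j]$ is a martingale in $[0,1]$. On each atom of $\mathcal G_j$, the function $\psi_j$ varies by at most $2/k$. Hence $|A_j(Y)-A_j(Y_j)|\le2/k$, and
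$$|f_{j+1}-f_j|\le\frac4k+|A_{j+1}(Y_{j+1}-Y_j)|+|(A_{j+1}-A_j)(Y_j)|.\tag{7}$$
Since $|\psi_{j+1}|\le1$, the second moments of the middle terms sum to at most $\sum_j\mathbb E(Y_{j+1}-Y_j)^2\le1$. It remains to handle the last terms.

**A fixed partition.** We claim that every $\mathcal G_b$-measurable $V$ satisfies
$$\sum_{j=b}^{k-1}\mathbb E\big[(A_{j+1}-A_j)(V)\big]^2\le O(\log^2k)\,\mathbb EV^2,\tag{8}$$
where the square is taken inside the expectation.

Condition on the depth-$b$ block. Encode its cells in increasing order by binary strings of length $c=O(\log k)$. Take orthonormal vectors $e_p$ indexed by binary strings $p$. For $l\in[c]$, let $p$ be the first $l$ bits of the code of the cell containing $Z$, and let $p'$ be $p$ with its last bit flipped. Set $\alpha_l=e_p$ if the last bit of $p$ is $1$, and $\alpha_l=-e_p$ otherwise. Set $\beta_l=e_{p'}$.

For two positions $i,i'$, the sum $\sum_l\langle\alpha_l(i),\beta_l(i')\rangle$ equals $\operatorname{sgn}(z_i-z_{i'})$ if their cells differ, and is zero otherwise. Pairs in a common cell cancel in $A_j(V)$, because $V$ is constant on the cell and the sign is antisymmetric. So, for $j\ge b$,
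$$A_j(V)=\sum_{l=1}^c\big\langle\mathbb E_j[V\alpha_l],\,\mathbb E_j[\beta_l]\big\rangle.$$

Fix $l$, and call these two vector martingales $M_j$ and $N_j$. Then $\|N_j\|\le1$, and the increment of their inner product is
$$\langle M_{j+1}-M_j,N_{j+1}\rangle+\langle M_j,N_{j+1}-N_j\rangle.$$
The second moments of the first terms sum to at most $\mathbb EV^2$. For the second terms, let $U_j=\max_{b\le i\le j}\|M_i\|^2$ and $U_{b-1}=0$. Orthogonality of increments gives $\mathbb E_i\sum_{j\ge i}\|N_{j+1}-N_j\|^2\le1$. By Doob's $L^2$ maximal inequality,
$$\mathbb E\sum_jU_j\|N_{j+1}-N_j\|^2=\mathbb E\sum_i(U_i-U_{i-1})\sum_{j\ge i}\|N_{j+1}-N_j\|^2\le\mathbb EU_k\le4\,\mathbb EV^2.$$
Cauchy–Schwarz over $l$ now proves (8), with the factor $10c^2$.

**Chaining.** Let $R=\lfloor\log k\rfloor+1$. For $j<k$, the interval $(0,j]$ is a disjoint union of at most $R$ dyadic intervals with integer endpoints. So $Y_j$ is the sum of $Y_0$ and at most $R$ increments $Y_b-Y_{b'}$ over dyadic intervals $(b',b]$ with $b\le j$. Each such increment is $\mathcal G_b$-measurable.

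Apply Cauchy–Schwarz to this sum, and then apply (8) to each increment. This gives
$$\sum_{j<k}\mathbb E\big|(A_{j+1}-A_j)(Y_j)\big|^2\le(R+1)\,O(\log^2k)\Big(\mathbb EY_0^2+\sum_{(b',b]}\mathbb E(Y_b-Y_{b'})^2\Big),$$
where the last sum runs over all such dyadic intervals in $(0,k]$. The intervals of each length contribute at most $1$, and there are $R$ lengths. The right side is therefore $O(\log^4k)$, and (1) and (7) finish the proof. ∎

## References

- [Cep98] M. Cepedello Boiso. Approximation of Lipschitz functions by Δ-convex functions in Banach spaces. *Israel J. Math.* 106, 1998.
- [CVV20] J. Y. Chen, G. Valiant, and P. Valiant. Worst-case analysis for randomly collected data. *NeurIPS*, 2020.
- [DGV23] H. Dehling, D. Giraudo, and D. Volný. Some remarks on the ergodic theorem for U-statistics. arXiv:2302.04539, 2023.
- [Dru13] A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory* 5(3), 2013.
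- [FKT17] U. Feige, T. Koren, and M. Tennenholtz. Chasing ghosts: competing with stateful policies. *SIAM J. Comput.* 46(1), 2017.
- [GR21] G. Grelier and M. Raja. On uniformly convex functions. arXiv:2102.03086, 2021.
- [HKP20] H. Hàn, M. Kiwi, and M. Pavez-Signé. Quasi-random words and limits of word sequences. arXiv:2003.03664, 2020.
- [KL90] A. S. Kechris and A. Louveau. A classification of Baire class 1 functions. *Trans. Amer. Math. Soc.* 318, 1990.
- [LQ25] L. Liu and M. Qiao. Online prediction with limited selectivity. arXiv:2508.09592, 2025.
- [Pea14] J. Pearl. Comment: Understanding Simpson's paradox. *The American Statistician* 68(1), 2014.
- [QV19] M. Qiao and G. Valiant. A theory of selective prediction. *COLT*, 2019. arXiv:1902.04256.
- [QV21] M. Qiao and G. Valiant. Exponential weights algorithms for selective learning. *COLT*, 2021. arXiv:2106.15662.
- [Raj08] M. Raja. Finitely dentable functions, operators and sets. *J. Convex Anal.* 15(2):219–233, 2008.

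## A Proof of Theorem 1.6

First, $f(x)$ is a uniformly continuous function of $\mu_x$ in total variation. Indeed, suppose that $d_{\mathrm{TV}}(\mu_x,\mu_y)\le\delta<1$. After repeating and permuting $x$ and $y$, we may assume that they have equal length and share a subsequence containing a $1-\delta$ fraction of each. Stability then applies to both words.

**(b) implies (a).** Given $\mathcal M$, take $w=1$ and $n=2\max\mathcal M$. Run Algorithm 1, drawing only the depths whose window lengths lie in $\mathcal M$. Let $g$ be given by Lemma 2.3, with $G,H$ bounded by $K$. By Lemma 2.2, the expected squared loss for $g$ is at most $(4+8K)/|\mathcal M|$. The loss for $f$ is thus at most $72\epsilon^2+2(4+8K)/|\mathcal M|$. Choose $\epsilon$ small and then $|\mathcal M|$ large.

**(a) implies (b).** Suppose that $\mathrm{Sim}_\epsilon(f)=\infty$. Choose $0<\delta<1/2$ so that a total variation change of at most $2\delta$ changes $f$ by at most $\epsilon/4$. For any $k$, take a Simpson tree of depth $2k$ with root $v_0$, threshold $a$ and margin $\epsilon$.

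We maintain nested pieces $v_1,\dots,v_k$. To *refresh* $v_i$, choose level $2i-1$ or $2i$ by a fair coin, and let $v_i$ be the piece at that level containing a uniform entry of $v_{i-1}$. Then refresh $v_{i+1}$, if $i<k$. Begin by refreshing $v_1$. At each time step, each clock $i\in[k]$ rings independently with probability $1/m_i$. We refresh $v_i$ for the least $i$ whose clock rings, if any, and output a uniform entry of $v_k$.

While clocks $1,\dots,i$ are silent, the remaining pieces and the output form a finite irreducible Markov chain. The law produced by a complete refresh of these pieces is stationary, and under it the output has law $\mu_{v_i}$. This chain does not depend on $m_1,\dots,m_i$. By the ergodic theorem for finite chains, we can choose powers of two $1/\delta\le m_k<\dots<m_1$, in this order, with the following property. From any state, a silent run of any fixed length at least $m_i/2$ has empirical distribution within $\delta$ of $\mu_{v_i}$ with probability at least $1/2$.

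Consider any past and a window of length $m_i$. The probability that clock $i$ rings exactly once, within the first $\delta m_i$ steps, and that clocks $1,\dots,i-1$ are silent, is at least
$$\frac{\lfloor\delta m_i\rfloor}{m_i}\prod_{i'\le i}\Big(1-\frac1{m_{i'}}\Big)^{m_i}\ge\frac\delta2\cdot4^{-2}.$$
Given this event, the new $v_i$ is high or low with equal probability. In either case, with probability at least $1/2$, the empirical distribution of the window is within $2\delta$ of $\mu_{v_i}$. So each of $f\ge a+3\epsilon/4$ and $f\le a+\epsilon/4$ has conditional probability at least $\delta/128$. As in Remark 3.2, every algorithm with menu $\{m_1,\dots,m_k\}$ has worst-case expected squared loss at least $\delta\epsilon^2/2048$. This bound is independent of $k$ and of the horizon, so (a) fails.

**(b) is equivalent to (c).** Learnability functions are concatenation-concave, so (c) implies (b) by Lemma 2.3.

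Assume (b), and take $G,H:\mathcal X^+\to[0,K]$ from that lemma, with $|f-(G-H)|\le3\epsilon$. Choose $\delta>0$ so that $\|\mu_x-\mu_y\|_1\le\delta$ implies $|f(x)-f(y)|\le\epsilon$. For a finitely supported signed measure $\mu$, define
$$\tilde G(\mu)=\sup_{y\in\mathcal X^+}\Big(G(y)-\frac K\delta\|\mu-\mu_y\|_1\Big),$$
and define $\tilde H$ in the same way. At $\mu=\mu_x$, both suprema can be restricted to $\|\mu_x-\mu_y\|_1\le\delta$. Hence $|\tilde G(\mu_x)-\tilde H(\mu_x)-f(x)|\le4\epsilon$.

Given words $y,y'$, concatenate $|y'|$ copies of $y$ and $|y|$ copies of $y'$. The result has empirical distribution $(\mu_y+\mu_{y'})/2$ and $G$-value at least $(G(y)+G(y'))/2$. So $\tilde G$ is midpoint concave. It is also $(K/\delta)$-Lipschitz, and hence concave.

By the Hahn–Banach theorem, $\tilde G$ has a supporting affine function at each $\mu_x$, with slope at most $K/\delta$ in the supremum norm. On probability measures, this function has the form $\mu\mapsto\mathbb E_\mu\ell$ with $|\ell|\le C:=K+2K/\delta$. Let $\Lambda_1$ be the learnability of the class of all these functions, rescaled to $(\ell+C)/(2C)$. Then $\tilde G(\mu_x)=2C\Lambda_1(x)-C$. Likewise, $\tilde H(\mu_x)=2C\Lambda_2(x)-C$ for a learnability function $\Lambda_2$. Therefore $|f-2C(\Lambda_1-\Lambda_2)|\le4\epsilon$. ∎
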